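\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\title{The Generalization Error of Stochastic Mirror Descent\\ at Every Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
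\maketitle

\begin{abstract}
On an over-parametrized linear model, stochastic mirror descent (SMD) converges to the interpolator of smallest potential. Akhtiamov and Hassibi determined the weight distribution and the generalization error of this limit for a mixture of two isotropic Gaussians. We extend their theorem from the limit to the entire run of the algorithm. We treat multi-pass SMD with one random sample per step, a constant learning rate and a strongly convex potential that need not be smooth or separable. Every sample may have its own bounded mean and covariance. We show that the iterates follow an explicit auxiliary process in which the data matrix does not appear. The approximation is non-asymptotic and holds simultaneously at all iterations, including the limit. With $n$ samples, its error is $O(n^{-c})$ for smooth potentials and $O((\log n)^{-1/2})$ for non-smooth potentials of quadratic growth. The auxiliary process ends at the solution of the auxiliary optimization of Akhtiamov and Hassibi. As an application, we exhibit a sparse model in which SMD comes arbitrarily close to the Bayes error early in its first epoch, although its limit does not for any of these potentials.
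\end{abstract}

\section{Introduction}

Stochastic mirror descent (SMD) \cite{NY} takes stochastic gradient steps on the gradient of a convex potential $\psi$ of the weights. The quadratic potential gives stochastic gradient descent (SGD). When a linear model has more parameters than samples, SMD started at the minimizer of $\psi$ converges to the interpolator that minimizes $\psi$ \cite{GLSS,AzH}. Akhtiamov and Hassibi \cite{AH} combined this fact with the convex Gaussian min-max theorem (CGMT) \cite{TOH}. Their main theorem concerns two Gaussian classes with covariances $\sigma_1^2I$ and $\sigma_2^2I$. It states that, asymptotically, the limit of SMD has the same empirical distribution and generalization error as the solution of an auxiliary optimization driven by a single Gaussian vector.

Much is now known about such minimizers. There are results for finitely many classes with general covariances \cite{Lou,ABGVH}, for non-Gaussian data \cite{GAH,ZLTL}, for matrix-valued weights \cite{GMH}, and on the best choice of potential \cite{VH}. These results describe the solution of a convex program. They do not describe the iterates, which depend on the learning rate, the loss and the sampling noise, and which can generalize better than their limit.

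Iterates are the subject of dynamical mean-field theory. For SGD on Gaussian mixtures its equations were derived by physics methods in \cite{Mig}. They have been proved for gradient flow \cite{CCM} and for batches of size proportional to $n$ \cite{Ger}, and applied to diagonal linear networks \cite{NI}. Quantitative results exist for first-order methods that multiply by a whole iid Gaussian matrix at each step \cite{Ree}, and for least-squares SGD, whose dynamics are linear \cite{PPAP}. The work closest to ours is that of Fan and Wang \cite{FW}. It characterizes multi-pass SGD with small batches on isotropic data, for a fixed number of epochs, as the dimension tends to infinity. A result on a fixed time horizon does not reach the interpolator studied in \cite{AH}.

This paper gives one description that covers the trajectory of single-sample SMD and its limit together. It allows non-linear and non-separable mirror maps and up to $n$ mixture components with non-commuting covariances. Its error bound is explicit and uniform over all iterations. To our knowledge it is the first result of this kind. The main step is a relative entropy estimate, which shows that a time-discretized auxiliary process is nearly a trajectory of the algorithm on data that are nearly Gaussian and nearly independent of the sampling.

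We pay for this with two assumptions that \cite{AH} does not make: the potential is strongly convex and the means are bounded. Thus $\ell_1$ plus a quadratic term is covered, but pure $\ell_1$ is not. We have not tried to optimize the exponents.

Section \ref{sec:prelim} defines the algorithm, the data and the auxiliary process. Section \ref{sec:main} states the main theorems. Section \ref{sec:spec} recovers the formula of \cite{AH} and studies a sparse model, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

On $\R^d$ we use the Euclidean norm $\|\cdot\|$. On the space $\R^n$ indexed by the samples we use $\langle a,a'\rangle=\frac1n\sum_ia_ia_i'$ and $|a|^2=\langle a,a\rangle$, and $a\circ a'$ is the entrywise product. For random vectors, $\|w\|_{L^2}^2=\E\|w\|^2$ and $|a|_{L^2}^2=\E|a|^2$. We fix $\kappa\ge1$. The positive constants $C,c$ depend only on $\kappa$ unless stated otherwise, and may change from line to line.

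\subsection{Stochastic Mirror Descent}

The training set consists of features $x_i\in\R^d$ and labels $y_i=\pm1$, for $i=1,\dots,n$. The loss on sample $i$ is $\ell_i(x_i^Tw)$. Let $i_0,i_1,\dots$ be independent uniform indices, independent of the data. With learning rate $\eta/n$ and $F_i=-\eta\ell_i'$, SMD is
\begin{equation}\label{eq:smd}
\theta_0=0,\qquad w_t=\nabla\psi^*(\theta_t),\qquad \theta_{t+1}=\theta_t+\frac1nF_{i_t}(x_{i_t}^Tw_t)\,x_{i_t}.
\end{equation}
Here $\psi^*$ is the convex conjugate, so $\theta_t=\nabla\psi(w_t)$ when $\psi$ is differentiable. An epoch is $n$ iterations. When $\|x_i\|^2$ is of order $n$, a step can change the score of the chosen sample by a constant, so the sampling noise is not negligible.

Define $\cX:\R^d\to\R^n$ by $(\cX w)_i=x_i^Tw$. Its adjoint is $\cX^*a=\frac1n\sum_ia_ix_i$. Let $b_t$ be the indicator vector of $i_t$ and let $F$ act entrywise. Then \eqref{eq:smd} reads
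\begin{equation}\label{eq:smd2}
a_0=0,\qquad w_t=\nabla\psi^*(\cX^*a_t),\qquad a_{t+1}=a_t+b_t\circ F(\cX w_t).
\end{equation}
The vector analyzed in \cite{AH} is
\begin{equation}\label{eq:interp}
w_\infty=\argmin\{\psi(w):\cX w=y\}.
\end{equation}

\subsection{Binary Classification for a Gaussian Mixture Model}

We condition on the label and the mixture component of each sample. The $x_i\sim\mathcal N(\mu_i,\Sigma_i)$ are then independent and the $y_i$ are fixed. We write $\cM=\E\cX$. On a test component $\mathcal N(\mu,\Sigma)$ with label $y$, the classifier $\operatorname{sign}(x^Tw)$ has error
\[
E(w)=Q\Big(\frac{y\,\mu^Tw}{\sqrt{w^T\Sigma w}}\Big),
\]
where $Q$ is the standard normal tail. The generalization error is the average of this quantity over the components.

\begin{assumption}\label{as:1}
We have $d\le\kappa n$, $\|\mu_i\|\le\kappa$ and $\Sigma_i\preceq\kappa I$. The potential $\psi:\R^d\to\R$ is $\kappa^{-1}$-strongly convex with $\min\psi=\psi(0)=0$. Each $\ell_i'$ is $\kappa$-Lipschitz with $|\ell_i'(0)|\le\kappa$, and $0<\eta\le1$.
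\end{assumption}

In particular $\nabla\psi^*$ is $\kappa$-Lipschitz. The squared and logistic losses are allowed, as are non-convex ones. The second assumption puts us in the interpolating regime and is used only for unbounded times.

\begin{assumption}\label{as:2}
We have $d\ge(1+\kappa^{-1})n$, $\Sigma_i\succeq\kappa^{-1}I$, $\psi(w)\le\kappa(1+\|w\|^2)$ and $(u-y_i)\ell_i'(u)\ge\kappa^{-1}(u-y_i)^2$ for all $w$ and $u$.
\end{assumption}

\subsection{The Auxiliary Dynamics (AD)}

The role of the auxiliary optimization is played by a process $\bar w_t\in\R^d$ and $n$ scalar processes $(\bar a_{t,i},\bar u_{t,i})$, with $\bar a_0=0$:
\begin{equation}\tag{AD}\label{eq:AD}
\begin{aligned}
\bar w_t&=\nabla\psi^*\Big(\frac1n\sum_i\E[\bar a_{t,i}]\mu_i+\xi_t+\frac1n\sum_{s<t}\sum_ir_{ts,i}\Sigma_i\bar w_s\Big),\\
\bar u_{t,i}&=\mu_i^T\E\bar w_t+\zeta_{t,i}+\frac1n\sum_{s\le t}\tr(\Sigma_iR_{ts})\,\bar a_{s,i},\\
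\bar a_{t+1,i}&=\bar a_{t,i}+\bar b_{t,i}F_i(\bar u_{t,i}).
\end{aligned}
\end{equation}
The $\bar b_{t,i}$ are iid Bernoulli$(1/n)$. The centered Gaussian processes $\xi,\zeta_{\cdot,1},\dots,\zeta_{\cdot,n}$ are independent of each other and of $\bar b$, with
\[
\E\,\xi_t\xi_s^T=\frac1{n^2}\sum_i\E[\bar a_{t,i}\bar a_{s,i}]\Sigma_i,\qquad \E\,\zeta_{t,i}\zeta_{s,i}=\E\,\bar w_t^T\Sigma_i\bar w_s.
\]
The deterministic coefficients $R_{ts}\in\R^{d\times d}$ and $r_{ts,i}\in\R$ come from least-squares regression: $\sum_{s\le t}R_{ts}\xi_s$ is the best linear approximation of $\bar w_t$, and $\sum_{s<t}r_{ts,i}\zeta_{s,i}$ is that of $\bar a_{t,i}$.

Each quantity is determined by earlier ones, so there is no fixed-point equation to solve. The $n+1$ processes are mutually independent and interact only through expectations. The structure of Gaussian noise plus memory is the one familiar from \cite{Mig,CCM,FW}.

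\subsection{Some Useful Lemmas}

We first show that \eqref{eq:AD} is the algorithm \eqref{eq:smd2} run with a deterministic operator in place of $\cX$. The splitting of a Gaussian matrix into a noise part and a correction part follows \cite{Yang}.

Let $\Omega_0,\dots,\Omega_n$ be independent probability spaces. Each carries an infinite iid standard normal sequence, with closed linear span $\cG_i$. For $i\ge1$, $\Omega_i$ also carries $(\bar b_{t,i})_t$. Choose linear maps $U_i:L^2(\Omega_0;\R^d)\to\cG_i$ and $V_i:L^2(\Omega_i)\to\cG_0^d$ with
\[
\E(U_iw)^2=\E\,w^T\Sigma_iw,\qquad \E\,(V_ia)(V_{i'}a')^T=1_{i=i'}\E[aa']\,\Sigma_i.
\]
They are built from $\Sigma_i^{1/2}$ and isometries of separable Hilbert spaces into mutually orthogonal Gaussian subspaces. We leave an infinite-dimensional part of each $\cG_i$ unused. For $a\in\bigoplus_iL^2(\Omega_i)$ put $Va=\frac1n\sum_iV_ia_i$, and put $Uw=(U_iw)_i$. With adjoints taken for $\|\cdot\|_{L^2}$ and $|\cdot|_{L^2}$, define
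\[
\XX w=\cM\E w+Uw+V^*w,\qquad\text{so that}\qquad \XX^*a=\cM^*\E a+Va+U^*a.
\]

\begin{lemma}\label{lem:op}
Under Assumption \ref{as:1}, $\|\XX\|\le3\kappa$. For any choice of $U_i$ and $V_i$, the recursion
\[
\bar w_t=\nabla\psi^*(\XX^*\bar a_t),\qquad\bar u_t=\XX\bar w_t,\qquad\bar a_{t+1}=\bar a_t+\bar b_t\circ F(\bar u_t)
\]
realizes \eqref{eq:AD} with $\xi_t=V\bar a_t$ and $\zeta_t=U\bar w_t$. Its law depends neither on this choice nor on the choice of regression coefficients, when these are not unique.
\end{lemma}

\begin{lemma}\label{lem:sv}
Under Assumption \ref{as:1}, $\|\cX\|\le C$ with probability at least $1-e^{-n}$. If Assumption \ref{as:2} also holds, then with probability at least $1-2e^{-n}$ we have in addition $\|\cX^*a\|\ge c|a|$ for all $a$. In that case also $\|\XX^*a\|_{L^2}\ge c|a|_{L^2}$ for all $a$.
\end{lemma}

\begin{lemma}\label{lem:gron}
Let $\tau\ge1$ and let $(\cF_t)$ be a filtration. Suppose that $z_0=0$ and $z_{t+1}=z_t+b_t\circ f_t$, where $f_t$ is $\cF_t$-measurable, $b_t\in\{0,1\}^n$ is $\cF_{t+1}$-measurable, and $\E[b_{t,i}\mid\cF_t]=1/n$. If $|f_t|_{L^2}\le C|z_t|_{L^2}+\epsilon$ for $t<\tau n$, then $\E\max_{t\le\tau n}|z_t|^2\le C'e^{C'\tau}\epsilon^2$, where $C'$ depends only on $C$.
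\end{lemma}

The last lemma combines the transport inequalities of Talagrand \cite{Tal} and Marton \cite{Mar}.

\begin{lemma}\label{lem:transport}
Let $\pi$ be a law on a finite set. Suppose that the law of $(\omega',B_1,\dots,B_N)$ has relative entropy at most $H$ with respect to $\mathcal N(0,I)\otimes\pi^{\otimes N}$. On an extension of the probability space there are $\omega\sim\mathcal N(0,I)$ and $B_1^\circ,\dots,B_N^\circ$ such that
\[
\E\|\omega-\omega'\|^2\le2H,\qquad\sum_l\PP(B_l\ne B_l^\circ)\le\sqrt{NH/2},
\]
and each $B_l^\circ$ has law $\pi$ and is independent of $(\omega,\omega',B_{<l},B_{<l}^\circ)$.
\end{lemma}

\section{Main Results}
\label{sec:main}

We say that SMD \emph{follows \eqref{eq:AD} on a set of times $I$ with error $\varepsilon$} if both of the following hold.
\begin{itemize}
\item[(a)] The two processes can be coupled so that $\E\min(1,\|w_t-\bar w_t\|)\le\varepsilon$ for all $t\in I$.
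\item[(b)] For every $1$-Lipschitz $f:\R^d\to\R$,
\[
\E\min\Big(1,\ \sup_{t\in I}|f(w_t)-\E f(\bar w_t)|\Big)\le\varepsilon,\qquad\sup_{t\in I}\Var f(\bar w_t)\le\varepsilon^2.
\]
\end{itemize}
The norm $\|w_t-\bar w_t\|$ bounds the $2$-Wasserstein distance between the empirical distributions of the entries of $\sqrt d\,w_t$ and $\sqrt d\,\bar w_t$. So (a) includes the matching of weight histograms. In (b) the supremum is inside the expectation, so the bound also holds at a data-dependent stopping time.

\begin{theorem}\label{thm:finite}
Under Assumption \ref{as:1}, for every $\tau\ge1$, SMD follows \eqref{eq:AD} on $\{t\le\tau n\}$ with error $Ce^{C\tau}n^{-1/128}$.
\end{theorem}

This covers a number of epochs of order $\log n$. In the interpolating regime that is enough to reach the limit.

\begin{theorem}\label{thm:all}
Let Assumptions \ref{as:1} and \ref{as:2} hold, with $n\ge2$ and $\eta\le\eta_0$ for a suitable $\eta_0(\kappa)>0$. Then $w_t\to w_\infty$ with probability at least $1-2e^{-n}$, and $\bar w_t$ converges in $L^2$ to some $\bar w_\infty$. Moreover, SMD follows \eqref{eq:AD} on $\{0,1,2,\dots\}\cup\{\infty\}$ with error
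\[
\varepsilon_n=\begin{cases}Cn^{-c}&\text{if $\psi$ has a $\kappa$-Lipschitz gradient},\\ C(\log n)^{-1/2}&\text{in general},\end{cases}
\]
where $C$ and $c$ depend only on $\kappa$ and $\eta$.
\end{theorem}

As in \cite{AH}, the generalization error depends on the weights through one linear and one quadratic statistic per component. We therefore obtain the whole learning curve.

\begin{corollary}\label{cor:err}
Consider a test component with label $y$, $\|\mu\|\le\kappa$ and $\Sigma\preceq\kappa I$. Put
\[
m_t=\mu^T\E\bar w_t,\qquad q_t=\E\,\bar w_t^T\Sigma\bar w_t,\qquad\bar E_t=Q(ym_t/\sqrt{q_t}).
\]
If SMD follows \eqref{eq:AD} on $I$ with error $\varepsilon$, then
\[
\E\sup_{t\in I,\ q_t>0}\min(1,\sqrt{q_t})\,\big|E(w_t)-\bar E_t\big|\le C\varepsilon.
\]
\end{corollary}

The weight $\sqrt{q_t}$ discounts times at which the iterate is almost zero, such as the first few steps. Some bound on the means is natural here. One step of SGD changes $\mu_i^Tw$ by an amount of order $\eta\|\mu_i\|^2/n$, which does not vanish if $\|\mu_i\|^2$ is of order $n$.

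\section{Specific Results}
\label{sec:spec}

\subsection{Two Isotropic Classes}

Consider the model of \cite{AH}. There are two classes $k=1,2$ of $n/2$ samples each. In this subsection we index parameters by class, so the laws are $\mathcal N(\mu_k,\sigma_k^2I)$ and the labels are $y_1=1$, $y_2=-1$. The scalar processes in \eqref{eq:AD} have only two distinct laws, and
\begin{align*}
\bar w_t&=\nabla\psi^*\Big(\frac12\sum_k\E[\bar a_{t,k}]\mu_k+\xi_t+\frac12\sum_{s<t}\sum_k\sigma_k^2r_{ts,k}\,\bar w_s\Big),\\
\bar u_{t,k}&=\mu_k^T\E\bar w_t+\zeta_{t,k}+\sigma_k^2\sum_{s\le t}\frac{\tr R_{ts}}{n}\,\bar a_{s,k}.
\end{align*}
The memory coefficients are scalars and the coordinates of $\xi$ are iid. If $\psi$ is separable, each coordinate of $\bar w$ obeys its own one-dimensional recursion.

The auxiliary objective in the main theorem of \cite{AH}, averaged over $g\sim\mathcal N(0,I_d)$, is
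\begin{equation}\label{eq:AO}
\E\min_w\Big[\psi(w)+\alpha g^Tw+\frac{\alpha\beta n}2\|w\|^2+\sum_k\frac{\gamma_k(\mu_k^Tw-y_k)}{\sigma_k}\Big]+\frac{\alpha}{2\beta}-\frac{\gamma_1^2+\gamma_2^2}{\alpha\beta n}.
\end{equation}

\begin{proposition}\label{prop:AO}
Assume the hypotheses of Theorem \ref{thm:all}. Let $(\alpha,\beta,\gamma_1,\gamma_2)$, with $\alpha,\beta>0$, be a stationary point of \eqref{eq:AO}, and let $\hat w(g)$ be the inner minimizer. Then $\bar w_\infty$ has exactly the law of $\hat w(g)$.
\end{proposition}

The characterization of \cite{AH} is thus the case $t=\infty$ of Theorem \ref{thm:all}, which also supplies a rate for it.

\subsection{A Sparse Model}

In Model 2 of \cite{AH} the two means differ in one coordinate. After their common part is subtracted, the classes are $\mathcal N(\pm2e_1,I)$ and the Bayes error is $Q(2)$. We use the loss $\ell_i(u)=\frac12(u-y_i)^2$.

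\begin{proposition}\label{prop:sparse}
In this model, under the hypotheses of Theorem \ref{thm:all}, the following hold.
\begin{itemize}
\item[(i)] For every admissible potential, $\bar E_\infty\ge Q\big(2\sqrt{1-n/d}\big)$ and $q_\infty\ge c$.
\item[(ii)] Let $\psi(w)=n^{-1/2}\|w\|_1+\frac12\|w\|^2$ and $s=t/n\in(0,1]$. With $C=C(\kappa,\eta)$,
\[
\|\bar w_t-2\eta s\,e_1\|_{L^2}\le C\big(s^{3/2}+n^{-1/2}\big),\qquad\bar E_t\le Q(2)+C\Big(\sqrt s+\frac1{s\sqrt n}\Big).
\]
\end{itemize}
\end{proposition}

Part (i) is a classification analogue of the price of interpolation in \cite{Mut}. By Corollary \ref{cor:err}, for a small fixed $s$ and $n\to\infty$, the sparse mirror is within $C\sqrt s+o(1)$ of the Bayes error after $sn$ steps, with high probability. By the time it has converged it has lost a constant. The limit therefore understates what this mirror achieves.

\section{Conclusion}
\label{sec:conc}

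We have described the weights and the generalization error of single-sample SMD on Gaussian mixtures at all iterations, with an error bound that is uniform in time. The end point of this description is the auxiliary optimization of \cite{AH}. Three questions remain open. The first is the optimal rate. The second is the case of potentials that are not strongly convex, such as pure $\ell_p$ norms. The third is the case of cyclic passes over the data, since our stability estimate uses the randomness of the indices.

\appendix
\section{Technical proofs}

\begin{proof}[Proof of Lemma \ref{lem:op}]
We have $\|\cM\|\le\kappa$, $\|U\|^2\le\kappa$ and $\|V\|^2\le\max_i\tr\Sigma_i/n\le\kappa^2$. This gives the norm bound.

Suppose that the projection of $w$ onto $\cG_0^d$ is $\sum_sR_sVa_s$. Then $\E\,w^TV_ia'=\frac1n\sum_s\tr(\Sigma_iR_s)\E[a_{s,i}a']$ for every $a'\in L^2(\Omega_i)$. Likewise, if the projection of $a_i$ onto $\cG_i$ is $\sum_sr_{s,i}U_iw_s$, then $\E[a_iU_iw']=\sum_sr_{s,i}\E\,w_s^T\Sigma_iw'$ for every $w'$. Hence
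\begin{equation}\label{eq:adj}
(V^*w)_i=\frac1n\sum_s\tr(\Sigma_iR_s)a_{s,i},\qquad U^*a=\frac1n\sum_s\sum_ir_{s,i}\Sigma_iw_s.
\end{equation}
These formulas are unchanged if the projections contain further terms from the unused Gaussian subspaces.

If $w$ is a function of $\xi_0,\dots,\xi_t$, every element of $\cG_0$ orthogonal to these vectors is independent of $w$. The projection of $w$ onto $\cG_0^d$ is therefore its regression on them. The same holds on $\Omega_i$ for a function of $\zeta_{0,i},\dots,\zeta_{t-1,i}$ and $\bar b$. By induction on $t$, \eqref{eq:adj} turns the recursion into \eqref{eq:AD}, whichever regression coefficients are used. Since \eqref{eq:AD} does not mention $U_i,V_i$ and the recursion does not mention the coefficients, the law depends on neither.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sv}]
For unit vectors $a$ and $w$, the variable $\langle a,(\cX-\cM)w\rangle$ is centered Gaussian with variance at most $\kappa/n$. A union bound over $\frac14$-nets, with at most $9^{n+d}$ pairs, gives $\|\cX\|\le C$.

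Under Assumption \ref{as:2} and for $|a|=1$, the Gaussian vector $\cX^*a$ has covariance at least $I/(\kappa n)$. Bounding its density gives $\PP(\|\cX^*a\|\le2s)\le(Cs)^d$. A union bound over an $(s/C)$-net has total probability at most $(C/s)^n(Cs)^d$. This is at most $e^{-n}$ for a small constant $s$, because $d-n\ge n/\kappa$. Together with $\|\cX\|\le C$ it gives $\|\cX^*a\|\ge s|a|$ for all $a$.

For $\XX$ we use a fixed point of the type in \cite{Tyl}. For a probability vector $p$, put $S=\sum_ip_i\Sigma_i$ and $\chi_i=\tr(S^{-1}\Sigma_i)/n\ge\kappa^{-2}$. By Brouwer's theorem we can choose $p$ with $p_i\propto1/\chi_i$. Then $\frac1n\sum_i\Sigma_i/\chi_i$ is a multiple of $S$, and taking the trace against $S^{-1}$ shows that the multiple is $n/d$. Let $z=S^{-1}Va$ and
\[
N=\E\,z^TVa=\E\,z^TSz=\frac1n\sum_i\chi_i\E a_i^2.
\]
We have $\E z=0$, and by Cauchy--Schwarz
\[
|\E\,z^TU^*a|=\Big|\frac1n\sum_i\E[a_iU_iz]\Big|\le\sqrt N\Big(\frac1n\sum_i\frac{\E\,z^T\Sigma_iz}{\chi_i}\Big)^{1/2}=\sqrt{\frac nd}\,N.
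\]
So $\E\,z^T\XX^*a\ge(1-\sqrt{n/d})N$. The claim follows from $\|z\|_{L^2}^2\le\kappa N$ and $N\ge\kappa^{-2}|a|_{L^2}^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gron}]
Since $(z+f)^2-z^2\le z^2+2f^2$, we have
\[
\max_{s\le t}|z_s|^2\le\sum_{s<t}\big(|b_s\circ z_s|^2+2|b_s\circ f_s|^2\big).
\]
The right side has expectation $\frac1n\sum_{s<t}(|z_s|_{L^2}^2+2|f_s|_{L^2}^2)$. Now use the bound on $f_s$ and the discrete Gronwall inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transport}]
Let $H_0$ be the relative entropy of the law of $\omega'$ with respect to $\mathcal N(0,I)$. Let $H_l$ be the expected relative entropy, with respect to $\pi$, of the law of $B_l$ given $(\omega',B_{<l})$. By the chain rule, $\sum_{l\ge0}H_l\le H$.

Talagrand's inequality \cite{Tal} states that a law with relative entropy $H_0$ can be coupled with $\mathcal N(0,I)$ at mean squared distance at most $2H_0$. Draw $\omega$ given $\omega'$ from this coupling. Draw $B_l^\circ$ given $(\omega',B_{\le l})$ from the maximal coupling of the conditional law of $B_l$ with $\pi$. Use fresh randomness for each draw.

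Given $(\omega',B_{<l})$, the variable $B_l^\circ$ has law $\pi$ and is independent of $(\omega,B^\circ_{<l})$. This is the stated independence. Pinsker's and Jensen's inequalities give $\PP(B_l\ne B_l^\circ)\le\sqrt{H_l/2}$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We write $L$ for any quantity bounded by $Ce^{C\tau}$. Split time into blocks of length $k=\lceil n^{63/64}\rceil$, and put
\[
h=k/n,\qquad\delta=\sqrt h,\qquad J=\lfloor\tau/h\rfloor+1,\qquad j(t)=\lfloor t/k\rfloor.
\]
Block indices run from $0$ to $J-1$. We will use $J\le L/h$, $\;n^{-1}\le h^{64}$ and $\sqrt h\le2n^{-1/128}$.

\medskip\noindent\emph{Step 1: a coarse and noisy version of \eqref{eq:AD}.}
Let $B_j$ be the sum of the $\bar b_t$ over block $j$. Its entries are iid Binomial$(k,1/n)$, with mean $h$ and with moments of orders $1$ to $8$ at most $Ch$. Take independent standard normal vectors $g_j\in\R^d$ and $g_j'\in\R^n$ from the unused Gaussian subspaces, with $g_j\in\cG_0^d$ and $g'_{j,i}\in\cG_i$. Starting from $\tilde a_0=0$, define
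\begin{equation}\label{eq:coarse}
\begin{gathered}
\tilde\theta_j=\XX^*\tilde a_j+\frac{\delta g_j}{\sqrt n},\qquad\tilde w_j=\nabla\psi^*(\tilde\theta_j),\qquad\tilde u_j=\XX\tilde w_j+\delta g_j',\\
f_j=F(\tilde u_j),\qquad\tilde a_{j+1}=\tilde a_j+B_j\circ f_j.
\end{gathered}
\end{equation}
In the rest of this proof, $\xi_j=V\tilde a_j+\delta g_j/\sqrt n$ and $\zeta_j=U\tilde w_j+\delta g_j'$, and $R_{jl}$, $r_{jl,i}$ are the regression coefficients of $\tilde w_j$, $\tilde a_{j,i}$ on these variables. The induction in Lemma \ref{lem:op} gives
\begin{equation}\label{eq:explicit}
\begin{aligned}
p_j&:=\tilde\theta_j-\cM^*\E\tilde a_j=\xi_j+\frac1n\sum_{l<j}\sum_ir_{jl,i}\Sigma_i\tilde w_l,\\
p'_{j,i}&:=\tilde u_{j,i}-\mu_i^T\E\tilde w_j=\zeta_{j,i}+\frac1n\sum_{l\le j}\tr(\Sigma_iR_{jl})\tilde a_{l,i}.
\end{aligned}
\end{equation}
Thus $\tilde w_j$ is a function of $\xi_{\le j}$, and $\tilde a_{j,i}$ is a function of $(\zeta_{<j,i},B_{<j,i})$. In particular $B_j$ is independent of $(\tilde a_j,f_j)$. Therefore
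\[
|\tilde a_{j+1}|_{L^2}^2\le(1+h)|\tilde a_j|_{L^2}^2+Ch|f_j|_{L^2}^2,\qquad\|\tilde w_j\|_{L^2}+|f_j|_{L^2}\le C(1+|\tilde a_j|_{L^2}),
\]
and all these norms are at most $L$.

Put $a^\dagger_t=\sum_{s<t}\bar b_s\circ f_{j(s)}$. Then $|a^\dagger_t-\tilde a_{j(t)}|_{L^2}\le|B_{j(t)}\circ f_{j(t)}|_{L^2}\le L\sqrt h$. Since $\XX$ is bounded and the other maps are Lipschitz,
\[
\|\bar w_t-\tilde w_{j(t)}\|_{L^2}+|F(\bar u_t)-f_{j(t)}|_{L^2}\le C|\bar a_t-a^\dagger_t|_{L^2}+L\sqrt h.
\]
Apply Lemma \ref{lem:gron} to $\bar a_t-a^\dagger_t$, with $\cF_t$ generated by all the Gaussian variables and $\bar b_{<t}$. We obtain
\begin{equation}\label{eq:step1}
\|\bar w_t-\tilde w_{j(t)}\|_{L^2}\le L\sqrt h\qquad(t\le\tau n).
\end{equation}

\medskip\noindent\emph{Step 2: Lipschitz and moment bounds.}
Regard the expectations and regression coefficients in \eqref{eq:explicit} as constants. Let $P_{jl}$ be the Lipschitz constant of $\tilde w_j$ in $\xi_l$. Let $S_{jl}$ be the maximum over $i$ of the expectation, over $B$, of the Lipschitz constant of $\tilde a_{j,i}$ in $\zeta_{l,i}$.

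The Gaussian vectors $\xi$ and $\zeta$ are non-degenerate. By Gaussian integration by parts the regression coefficients are expected derivatives, so $\|R_{jl}\|\le P_{jl}$ and $|r_{jl,i}|\le S_{jl}$. From \eqref{eq:coarse} and \eqref{eq:explicit},
\[
P_{jl}\le\kappa1_{j=l}+\kappa^2\sum_{s<j}S_{js}P_{sl},\qquad S_{jl}\le\kappa h\sum_{j'<j}\Big(1_{j'=l}+\kappa^2\sum_{s\le j'}P_{j's}S_{sl}\Big).
\]
We use exponential weights, as in \cite{CCM}. With $\Lambda=4\kappa^4$, we claim that
\begin{equation}\label{eq:weights}
\sum_le^{-\Lambda h(j-l)}S_{jl}\le\frac1{2\kappa^3},\qquad\sum_le^{-\Lambda h(j-l)}P_{jl}\le2\kappa.
\end{equation}
Assume this for the earlier values of $j$. Since $h\sum_{s\ge1}e^{-\Lambda hs}\le1/\Lambda$, the first sum is at most $2\kappa/\Lambda=1/(2\kappa^3)$. The second is then at most $\kappa+1\le2\kappa$. This proves the claim.

Hence $\tilde w_j$ is $L$-Lipschitz in $\xi=(\xi_l)_l$. Also $\|\Cov\xi\|\le\sum_l\|\Cov\xi_l\|\le LJ/n$. So, as a function of the standard normal vector $(\Cov\xi)^{-1/2}\xi$,
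\begin{equation}\label{eq:lip}
\tilde w_j\ \text{ is }\sqrt{LJ/n}\text{-Lipschitz}.
\end{equation}

Next fix $i$ and let $Y_j=\max_{l\le j}e^{-\Lambda hl}\|\tilde a_{l,i}\|_{L^4}$. By \eqref{eq:explicit} and \eqref{eq:weights}, $\|f_{j,i}\|_{L^4}\le L+Ce^{\Lambda hj}Y_j$. Expanding the fourth power and using the independence of $B_j$ gives
\[
\E\tilde a_{j+1,i}^4\le(1+Ch)\E\tilde a_{j,i}^4+Ch\,\E f_{j,i}^4.
\]
So $Y_{j+1}^4\le(1+Ch)Y_j^4+Lh$, and
\begin{equation}\label{eq:four}
\E\tilde a_{j,i}^4+\E f_{j,i}^4\le L\qquad\text{for all }i,j.
\end{equation}

\medskip\noindent\emph{Step 3: the relative entropy estimate.}
This step is a change of measure in the spirit of \cite{BG}. Let $o=(p_0,p_0',p_1,p_1',\dots)$, a vector of dimension $D=J(n+d)$. Given $B$, the vector $\tilde a_j$ is a function of the entries of $o$ that precede $p_j$, and $\tilde w_j$ is a function of those that precede $p_j'$. We compare two conditional laws of $o$ given $B$. Write $\varphi_\Gamma$ for the $\mathcal N(0,\Gamma)$ density.

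The first is the actual law of $o$. By \eqref{eq:explicit}, each entry of $o$ is the corresponding entry of $(\xi,\zeta)$ plus a function of earlier entries. This change of variables preserves Lebesgue measure. So the density of $o$ is $\varphi_\Gamma(\xi,\zeta)$, where $\Gamma=\Cov\xi\oplus\Cov\zeta$.

The second law comes from a Gaussian matrix. Let $\omega$ be a standard normal vector, independent of $B$, with components $G_i\in\R^d$, $\nu_j\in\R^d$ and $\nu_j'\in\R^n$. Put $(\cZ_\omega w)_i=G_i^T\Sigma_i^{1/2}w$, and generate successively
\begin{equation}\label{eq:real}
p_j=\cZ_\omega^*\tilde a_j+\delta\nu_j/\sqrt n,\qquad p_j'=\cZ_\omega\tilde w_j+\delta\nu_j',
\end{equation}
with $\tilde a_j,\tilde w_j$ the same functions of the earlier entries as before. Let $\hat\Gamma$ be the covariance that \eqref{eq:real} would have if all $\tilde a_j,\tilde w_j$ were constants. It is a function of $(o,B)$. Given $(G_i)$, the density of $o$ is a product of noise densities. Integrating over $(G_i)$ with $o$ fixed shows that the density of $o$ is $\varphi_{\hat\Gamma}(o)$.

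The relative entropy of the first law with respect to the second, averaged over $B$, is therefore
\[
H=\tfrac12\E\big[\log\det\hat\Gamma-\log\det\Gamma\big]+\tfrac12\E\big[o^T\hat\Gamma^{-1}o\big]-\tfrac D2.
\]
Here and below, expectations refer to the first law. The $p$-block and the $p'$-block of $\hat\Gamma$ have expectations $\Cov\xi$ and $\Cov\zeta$. The determinant of $\hat\Gamma$ is at most the product of the determinants of these blocks, by Fischer's inequality. By concavity of $\log\det$, the first term of $H$ is at most zero.

Let $v=(\lambda,\lambda')=\Gamma^{-1}(\xi,\zeta)$, with components $\lambda_j\in\R^d$ and $\lambda'_{j,i}\in\R$. The cross-covariance of $v$ and $(\xi,\zeta)$ is the identity. So $\lambda_j$ is independent of $\xi_{<j}$, and $\lambda_j'$ is independent of $(\zeta_{<j},B)$. By \eqref{eq:explicit} this gives $\E\,v^To=D$. With $e=o-\hat\Gamma v$ we have $o^T\hat\Gamma^{-1}o=v^To+v^Te+e^T\hat\Gamma^{-1}e$, and so
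\begin{equation}\label{eq:H}
2H\le\E\,v^Te+\E\,e^T\hat\Gamma^{-1}e.
\end{equation}

It remains to show that $e$ is small. Put $\hat x_i=\Sigma_i\sum_l(\tilde a_{l,i}\lambda_l/n+\lambda'_{l,i}\tilde w_l)$. By \eqref{eq:real}, the components of $\hat\Gamma v$ that correspond to $p_j$ and $p'_{j,i}$ are
\[
\hat p_j=\frac1n\sum_i\tilde a_{j,i}\hat x_i+\frac{\delta^2}n\lambda_j,\qquad\hat p'_{j,i}=\hat x_i^T\tilde w_j+\delta^2\lambda'_{j,i}.
\]
We have $\E[\tilde a_{j,i}\lambda'_{l,i}]=r_{jl,i}$ and $\E[\tilde w_j\lambda_l^T]=R_{jl}$, and these vanish for $l\ge j$ and $l>j$ respectively. Since $\xi$ is independent of $(\zeta,B)$, comparison with \eqref{eq:explicit} gives the key identities
\[
\E[\hat p_j\mid\xi]=p_j,\qquad\E[\hat p'_{j,i}\mid\zeta,B]=p'_{j,i}.
\]
So the entries of $e$ are fluctuations around conditional means.

Let $\Theta$ be the diagonal matrix with entries $1/n$ on the $p$-coordinates and $1$ on the $p'$-coordinates. Both $\Gamma$ and $\hat\Gamma$ dominate $\delta^2\Theta$. Hence $\Cov\lambda\preceq(n/\delta^2)I$, $\|\lambda_l\|_{L^2}\le Cn/\delta$ and $\Var\lambda'_{l,i}\le\delta^{-2}$.

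Given $\xi$, the vectors $\tilde a_{j,i}\hat x_i$ are independent over $i$. By \eqref{eq:four} and the independence of $\xi$ from $(\zeta,B)$, their $L^2$ norms are at most $LJ/\delta$. Thus
\[
\E\|\hat p_j-p_j\|^2\le\frac{LJ^2}{\delta^2n}.
\]
For the other components, note that $\lambda_l$ is a $(\sqrt n/\delta)$-Lipschitz function of $(\Cov\xi)^{-1/2}\xi$. The Gaussian Poincar\'e inequality and \eqref{eq:lip} give
\[
\Var\big(\lambda_l^T\Sigma_i\tilde w_j/n\big)\le\frac{LJ}{\delta^2n},\qquad\Var\big(\tilde w_l^T\Sigma_i\tilde w_j\big)\le\frac{LJ}n.
\]
In $\hat p'_{j,i}$ these two quantities are multiplied by $\tilde a_{l,i}$ and $\lambda'_{l,i}$, which are independent of them. Summing over $l$ gives $\E(\hat p'_{j,i}-p'_{j,i})^2\le LJ^3/(\delta^2n)$.

Altogether $\E\,e^T\Theta^{-1}e\le LJ^4/\delta^2$, while $\E\,v^T\Theta v\le D/\delta^2$. Cauchy--Schwarz in \eqref{eq:H} now gives $H\le LJ^4\delta^{-4}\sqrt n$, and hence
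\begin{equation}\label{eq:Hsmall}
H/n\le Lh^{26}.
\end{equation}

\medskip\noindent\emph{Step 4: construction of the data and the indices.}
Given $(o,B)$ from Step 1, draw $\omega'$ from the conditional law of $\omega$ given $(o,B)$ in the experiment \eqref{eq:real}. In that experiment $o$ is a function of $(\omega,B)$. This has two consequences.

First, the process \eqref{eq:coarse} satisfies \eqref{eq:real} almost surely with $\omega'$ in place of $\omega$. In particular $f_j$ is a function of $(\omega',B_{<j})$. Second, the law of $(\omega',B)$ has relative entropy $H$ with respect to the product of $\mathcal N(0,I)$ and the law of $B$.

Apply Lemma \ref{lem:transport}, ordering the entries of $B$ block by block. From now on $\omega$ and $B^\circ$ denote the variables it provides. Define the training data by $\cX=\cM+\cZ_\omega$.

The vector $B_j^\circ$ has iid Binomial$(k,1/n)$ entries. It can be coupled with the vector $N_j$ of counts of $k$ uniform draws so that, on average, they differ in at most $1+\sqrt k$ entries. Indeed, each binomial is within total variation $k/n^2$ of a Poisson$(h)$ variable. A vector of $n$ independent such variables is the count vector of a Poisson$(k)$ number of uniform draws, and we add or delete draws to reach $k$.

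Generate $N_j$ from $B_j^\circ$ in this way and order its draws uniformly, using fresh randomness. These are the indices $i_t$ of block $j$. Indices after the last block are drawn independently. The indices of block $j$ are iid uniform and independent of $(\omega,\omega',B_{<j})$ and of all earlier indices. So the data and the indices have the joint law required in \eqref{eq:smd}. Moreover, $i_t$ is uniform given
\[
\cF_t=\sigma\big(\omega,\omega',B_{<j(t)},i_0,\dots,i_{t-1}\big),
\]
and $f_{j(t)}$ is $\cF_t$-measurable. By \eqref{eq:Hsmall}, for every $j$,
\begin{equation}\label{eq:mismatch}
\frac1n\sum_i\PP(N_{j,i}\ne B_{j,i})\le\sqrt{JH/n}+2/\sqrt n\le Lh^{12}.
\end{equation}

Let $\cE\in\cF_0$ be the event that $\|\cX\|\le C$, that $\|\omega-\omega'\|^2\le nh^2$, and that all components $\nu_j,\nu_j'$ of $\omega$ have Euclidean norm at most $C\sqrt n$. By Lemma \ref{lem:sv}, Markov's inequality and Gaussian tail bounds, $\PP(\cE^c)\le Lh$.

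\medskip\noindent\emph{Step 5: comparison with SMD.}
Run \eqref{eq:smd2} on these data and indices, and put $a_t'=\sum_{s<t}b_s\circ f_{j(s)}$. Then
\[
Z_1:=\max_{t\le\tau n}|a_t'-\tilde a_{j(t)}|\le\max_j|B_j\circ f_j|+\sum_j|(N_j-B_j)\circ f_j|.
\]
By \eqref{eq:four}, $|B_j\circ f_j|^2$ is an average of $n$ independent variables with means at most $Lh$ and variances at most $L$. So $\E\max_j|B_j\circ f_j|^2\le Lh+\sqrt{LJ/n}\le Lh$. H\"older's inequality with exponents $2,4,4$, together with \eqref{eq:four} and \eqref{eq:mismatch}, gives $|(N_j-B_j)\circ f_j|_{L^2}^2\le Lh^3$. Hence $\E Z_1^2\le Lh$.

Next, \eqref{eq:real} holds for $\omega'$. With $\nu_j,\nu_j'$ now denoting the components of $\omega'$,
\begin{align*}
\tilde\theta_j-\cX^*\tilde a_j&=\cM^*(\E\tilde a_j-\tilde a_j)+(\cZ_{\omega'}-\cZ_\omega)^*\tilde a_j+\delta\nu_j/\sqrt n,\\
\tilde u_j-\cX\tilde w_j&=\cM(\E\tilde w_j-\tilde w_j)+(\cZ_{\omega'}-\cZ_\omega)\tilde w_j+\delta\nu_j'.
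\end{align*}
The first terms on the right have mean squares at most $L/n$ and $LJ/n$, by independence over $i$ and by \eqref{eq:lip} respectively. On $\cE$ we have $\|\cZ_{\omega'}-\cZ_\omega\|\le\sqrt\kappa\,h$, and the last terms have norm at most $C\delta$. So $Z_2:=\max_j(\|\tilde\theta_j-\cX^*\tilde a_j\|+|\tilde u_j-\cX\tilde w_j|)$ satisfies
\[
\E\,1_\cE Z_2^2\le LJ^2/n+LJh^2+C\delta^2\le Lh.
\]
On $\cE$, the Lipschitz bounds give
\[
\|w_t-\tilde w_{j(t)}\|+|F(\cX w_t)-f_{j(t)}|\le C\big(|a_t-a_t'|+Z_1+Z_2\big).
\]
Lemma \ref{lem:gron}, applied to $1_\cE(a_t-a_t')$, now yields
\begin{equation}\label{eq:step5}
\E\,1_\cE\max_{t\le\tau n}\|w_t-\tilde w_{j(t)}\|^2\le Lh.
\end{equation}

Statement (a) follows from \eqref{eq:step1}, \eqref{eq:step5} and $\PP(\cE^c)\le Lh$. For a $1$-Lipschitz $f$, \eqref{eq:lip} and the Poincar\'e inequality give
\[
\E\max_j|f(\tilde w_j)-\E f(\tilde w_j)|^2\le LJ^2/n\le Lh.
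\]
Together with the same three bounds, this gives both parts of (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
We view SMD as coordinate descent on the dual of \eqref{eq:interp}, as is standard for Kaczmarz-type methods; compare \cite{SL}. Fix data in the event of Lemma \ref{lem:sv} and let
\[
\Phi(a)=\psi^*(\cX^*a)-\langle y,a\rangle,\qquad\nabla\Phi(a_t)=\cX w_t-y.
\]
Assumption \ref{as:2} gives $\psi^*(\theta)\ge\|\theta\|^2/(4\kappa)-\kappa$, so $\Phi(a)\ge c|a|^2-C$. Also $\Phi(0)=0$. Hence $\Phi$ has a minimizer $a_*$, and $\{\Phi\le0\}$ lies in a ball of radius $C$. The optimality conditions show that $\nabla\psi^*(\cX^*a_*)=w_\infty$. The gap $\Delta_t=\Phi(a_t)-\Phi(a_*)$ is a Bregman divergence of $\psi^*$. Since $\nabla\psi^*$ is $\kappa$-Lipschitz,
\begin{equation}\label{eq:gap}
\|w_t-w_\infty\|^2\le2\kappa\Delta_t.
\end{equation}

Assumption \ref{as:2} forces $\ell_i'(y_i)=0$, so $|\ell_i'(u)|\le\kappa|u-y_i|$. The gradient of $\Phi$ is $C$-Lipschitz. For $\eta\le\eta_0(\kappa)$ we therefore have
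\[
\Delta_{t+1}\le\Delta_t-\Big(\frac\eta\kappa-C\eta^2\Big)|b_t\circ\nabla\Phi(a_t)|^2\le\Delta_t-\frac\eta{2\kappa}|b_t\circ\nabla\Phi(a_t)|^2.
\]
So $\Delta_t$ decreases along every path, and $\Delta_0\le C$. From now on constants may depend on $\eta$. Averaging over the indices gives
\[
\E\Delta_{t+1}\le\E\Delta_t-\frac cn\E|\nabla\Phi(a_t)|^2.
\]
By convexity, $\Delta_t\le|\nabla\Phi(a_t)|\,|a_t-a_*|\le C|\nabla\Phi(a_t)|$. So $\E\Delta_{t+1}\le\E\Delta_t-\frac cn(\E\Delta_t)^2$, which gives $\E\Delta_t\le Cn/t$. If $\nabla\psi$ is $\kappa$-Lipschitz, then $\psi^*$ and $\Phi$ are strongly convex. In that case $\Delta_t\le C|\nabla\Phi(a_t)|^2$ and $\E\Delta_t\le Ce^{-ct/n}$.

Let $T=\lfloor\tau n\rfloor$. By monotonicity and \eqref{eq:gap}, $w_t\to w_\infty$ almost surely, and
\begin{equation}\label{eq:tail}
\E\sup_{T\le t\le\infty}\|w_t-w_T\|^2\le\begin{cases}Ce^{-c\tau}&\text{in the smooth case},\\ C/\tau&\text{in general}.\end{cases}
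\end{equation}

The same argument applies to $\bar\Phi(a)=\E\psi^*(\XX^*a)-\E\langle y,a\rangle$ on the Hilbert space $\bigoplus_iL^2(\Omega_i)$. Lemmas \ref{lem:op} and \ref{lem:sv} supply the two operator bounds. A minimizer $\bar a_*$ exists because $\bar\Phi$ is convex, continuous and coercive. The independence of $\bar b_t$ from $\bar u_t$ gives $|\bar b_t\circ\nabla\bar\Phi(\bar a_t)|_{L^2}^2=\frac1n|\nabla\bar\Phi(\bar a_t)|_{L^2}^2$. We conclude that, for any minimizer $\bar a_*$,
\begin{equation}\label{eq:limit}
\bar w_t\to\bar w_\infty=\nabla\psi^*(\XX^*\bar a_*)\quad\text{in }L^2,
\end{equation}
and that $\sup_{T\le t\le\infty}\|\bar w_t-\bar w_T\|_{L^2}^2$ obeys the bound in \eqref{eq:tail}.

Finally, take $\tau=\max(1,c\log n)$ with $c$ so small that the error in Theorem \ref{thm:finite} is at most $Cn^{-1/256}$. That theorem gives (a) and (b) for $t\le T$. For $t>T$ they follow by comparing both processes with their values at time $T$.
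\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:err}]
Apply (b) to the $\kappa$-Lipschitz functions $\mu^Tw$ and $\|\Sigma^{1/2}w\|$. The variance bound shows that $\E\|\Sigma^{1/2}\bar w_t\|$ is within $C\varepsilon$ of $\sqrt{q_t}$. It remains to note that, for $s>0$,
\begin{equation}\label{eq:Qlip}
|Q(m'/s')-Q(m/s)|\le\min\Big(1,\ \frac{C(|m'-m|+|s'-s|)}{s}\Big).
\end{equation}
If $s'\ge s/2$, this holds because both partial derivatives of $Q(m/s)$ are at most $C/s$ in absolute value. If $s'<s/2$, the right side equals $1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:AO}]
Put $\rho=\alpha\beta n$, $m_k=\mu_k^T\E\hat w$, $q=\E\|\hat w\|^2$ and $S=q+\frac12\sum_k(m_k-y_k)^2/\sigma_k^2$. The inner minimizer is unique, so we may differentiate \eqref{eq:AO} by the envelope theorem. Stationarity in $\gamma_k$, $\beta$ and $\alpha$ gives, in turn,
\[
\gamma_k=\frac{\rho(m_k-y_k)}{2\sigma_k},\qquad\beta^2nS=1,\qquad\E\,g^T\hat w=-\frac1\beta.
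\]

By Lemma \ref{lem:op} we are free to choose $U_i$ and $V_i$. For a sample $i$ of class $k$, take $\zeta_i\in\cG_i$ of variance $\sigma_k^2q$ and set
\[
a_i=\rho(y_k-m_k-\zeta_i)/\sigma_k^2.
\]
Take independent $v_i\sim\mathcal N(0,\sigma_k^2\E[a_i^2]I)$ in $\cG_0^d$. Their average has covariance $(\rho^2S/n)I=\alpha^2I$, so we can write it as $-\alpha g$ with $g$ standard normal. Let $w=\hat w(g)$. The assignments $V_ia_i=v_i$ and $U_iw=\zeta_i$ have the required covariances, and we extend them isometrically to the whole spaces.

The regression coefficient of $w$ on $Va=-\alpha g$ has trace $-\E[g^Tw]/\alpha=n/\rho$. That of $a_i$ on $\zeta_i$ is $-\rho/\sigma_k^2$. By \eqref{eq:adj},
\[
(\XX w)_i=m_k+\zeta_i+\frac{\sigma_k^2}{\rho}a_i=y_k,\qquad\XX^*a=-\sum_k\frac{\gamma_k\mu_k}{\sigma_k}-\alpha g-\rho w.
\]
The last vector lies in $\partial\psi(w)$, by the optimality of $\hat w(g)$. So $w=\nabla\psi^*(\XX^*a)$ and $\nabla\bar\Phi(a)=\XX w-y=0$. By \eqref{eq:limit}, $\bar w_\infty=w$.
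\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sparse}]
Here $\mu_i=2y_ie_1$, and the two test components have the same error.

(i) Write $w=\bar w_\infty$, $m=2e_1^T\E w$ and $q=\E\|w\|^2$. The equation $\XX w=y$ gives $q\ge\|\XX\|^{-2}$ and $V^*w=(1-m)y-Uw$. The operator $V^*$ annihilates constants, and $\|V\|^2=d/n$. Hence
\[
q\le(1-m)^2+q=|V^*(w-\E w)|_{L^2}^2\le\frac dn\big(q-\|\E w\|^2\big).
\]
So $\|\E w\|^2\le(1-n/d)q$, and $m/\sqrt q\le2\sqrt{1-n/d}$.

(ii) The inequality in the proof of Lemma \ref{lem:gron} gives $|\bar a_{t'}|_{L^2}^2\le Cs$ for $t'\le t$, and hence $|\bar u_{t'}|_{L^2}\le C\sqrt s$. Let $\E_b$ denote expectation over $\bar b$ alone. Then
\[
\E_b\bar a_t=\frac\eta n\sum_{t'<t}(y-\E_b\bar u_{t'})=\eta sy+O(s^{3/2})\quad\text{in }L^2.
\]
Both $\cM^*\E\bar a_t$ and $U^*\bar a_t$ depend on $\bar a_t$ only through $\E_b\bar a_t$. Moreover $\cM^*y=2e_1$ and $U^*y=0$. Therefore
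\[
\XX^*\bar a_t=2\eta s\,e_1+\xi_t+O(s^{3/2})\quad\text{in }L^2,
\]
where the entries of $\xi_t$ are centered Gaussian with variance at most $Cs/n$.

The map $\nabla\psi^*$ is soft thresholding at level $n^{-1/2}$, which is $1$-Lipschitz. Applied to $2\eta s\,e_1+\xi_t$, it gives a first coordinate within $Cn^{-1/2}$ of $2\eta s$ in $L^2$. Every other coordinate has second moment
\[
\E(|\xi_{t,j}|-n^{-1/2})_+^2\le n^2\,\E\xi_{t,j}^6\le Cs^3/n.
\]
Summing over the coordinates proves the first bound. The second follows from \eqref{eq:Qlip}, because $2\eta s\,e_1$ has error $Q(2)$.
\end{proof}

\end{document}
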